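# Minimizing regret: the choice of a reference point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding to a player's payoff a term that depends only on the opponent's action does not change his regret in the sense of Hannan. Under partial monitoring it does change the benchmark of Rustichini [16], and the strategies that attain it. We ask how good the best of these benchmarks is. Let payoffs lie in $[0,1]$, let the player have $T$ actions, and let $\rho$ be the least Hannan regret that any strategy can guarantee. For every signaling structure, a suitable reference point brings the benchmark within $(1+o(1))\sqrt{8\rho\ln\ln T}$ of the full monitoring one, as $T\to\infty$. The square root, the iterated logarithm and the constant 8 are all best possible.

*JEL Classification:* C73, D81, D83.

*Keywords:* Regret, Partial Monitoring, Reference Point, Maxmin.

## 1 Introduction

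Hannan [4] proved that a player who sees his opponent's moves can do as well, in the long run, as the best reply to their empirical frequency. Rustichini [16] treated a player who sees only random signals. Such a player can secure the best-reply payoff of the least favorable frequency compatible with the signals. Later work on this benchmark has supplied explicit strategies [11], the optimal worst-case speed of convergence [7], and a description of the exponent of that speed in each game [9].

Suppose now that we subtract from the payoff an amount that depends only on the opponent's move. Hannan's regret is unaffected, but the least favorable frequency changes, and so does the recommended play. The theorem of [16] is therefore a family of theorems, one for each reference point. That maxmin rules depend on such a choice is classical (Milnor [12]), and taking the worst case relative to a baseline is a familiar device (see Kallus and Zhou [6]). We ask whether the family always has a good member. If some strategy has small Hannan regret, is there a reference point whose benchmark is close to Hannan's at all frequencies at once?

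The answer is known when the regret can be made zero. Piccolboni and Schindelhauer [14], and in final form Bartók, Foster, Pál, Rakhlin and Szepesvári [1], show that this happens exactly when the relevant payoff differences have unbiased estimators. The payoff of a suitable action is then a perfect reference point. All other games are classified as "hopeless", however small their regret, and we know of no quantitative form of this characterization.

We give one, with the sharp constant. The answer to our question is yes, unless the number of actions is doubly exponential in the inverse of the regret; at that size it can be no. The same bound describes what is lost by working with fixed estimators, as in [14] and [2], and it has a finite horizon version.

## 2 Description of the game

The model is that of [16]. Players I and II have finite action sets $S$ and $T$; the same letters denote their cardinalities. Player II minimizes the payoff $G\in[0,1]^{S\times T}$, whose columns are written $G_t$. When $(s,t)$ is played, a signal from a finite set $B$ is drawn with law $Q(s,t)$. Player II observes only his own actions and the signals. Player I observes the whole past. After $n$ periods the average payoff is $g_n$, and the frequency of the actions of player I is $f_n\in\Delta(S)$.

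We regard $Q$ as a matrix with rows $s$ and columns $(t,b)$. So $hQ\in\mathbb R^{T\times B}$ for $h\in\mathbb R^S$, and $Qw\in\mathbb R^S$ for $w\in\mathbb R^{T\times B}$. Let
$$K=\{h\in\mathbb R^S: hQ=0\},\qquad k=\dim K .$$
The coordinates of any $h\in K$ sum to zero. For $x,x'\in\Delta(S)$ write $x\sim x'$ if $x-x'\in K$. The equivalence classes are called *fibers*.

A strategy $\tau$ of player II *guarantees* a function $\psi$ on $\Delta(S)$ if, against every strategy of player I,
$$\limsup_n\,\big(g_n-\psi(f_n)\big)\le 0\quad\text{almost surely.}$$
Hannan's benchmark is
$$\phi(x)=\min_{y\in\Delta(T)}xGy .$$
The *regret* of $\tau$ is the least $r$ such that $\tau$ guarantees $\phi+r$. The word always has this meaning below. The infimum of the regret over all strategies is denoted by $\rho$.

## 3 Reference points: the main result

A *reference point* is a vector $a\in\mathbb R^S$. Take the benchmark of [16] for the payoff $G(s,t)-a^s$, and express it in the original units:
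$$\Phi_a(x)=xa+\max_{x'\sim x}\,\big[\phi(x')-x'a\big].\tag{3.1}$$

**Theorem 3.1 (Rustichini)** *For every $a$, player II has a strategy that guarantees $\Phi_a$.*

Clearly $\Phi_a\ge\phi$. The largest excess is
$$\delta(a)=\max_x\,[\Phi_a(x)-\phi(x)]=\max_{x\sim x'}\,\big[\phi(x')-\phi(x)-(x'-x)a\big].\tag{3.2}$$
The equality $\delta(a)=0$ is the condition of *statistically perfect monitoring* in [16], for the shifted payoff. A strategy that guarantees $\Phi_a$ has regret at most $\delta(a)$, so $\rho\le\delta(a)$ for every $a$.

If $a=Gy$ and $y$ is a best reply to $x$, then $\Phi_a(x)=\phi(x)$. So each frequency, taken alone, has a perfect reference point. The difficulty is to serve all frequencies with the same one. For $d\ge2$ let
$$L(d)=\ln d+4\ln(1+\ln d)+C,$$
where $C$ is an absolute constant fixed in section 5.3.

**Theorem 3.2 (Main Result)** *In every game there is a mixed action $y_0\in\Delta(T)$ such that*
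$$\rho\ \le\ \delta(Gy_0)\ \le\ \sqrt{8\rho\,L(d)},\qquad d=2+\min\{k,\ln T\}.\tag{3.3}$$

In particular $\delta(Gy_0)\le(1+o(1))\sqrt{8\rho\ln\ln T}$ as $T\to\infty$, uniformly in $S$, $B$, $G$ and $Q$. The next theorem shows that this loss is real, both in the benchmark and in the play that it forces.

**Theorem 3.3 (Sharpness)** *Let $\gamma>0$. For all sufficiently large $N$ and sufficiently small $\kappa>0$, with thresholds depending only on $\gamma$, there is a game with $k=N-1$ and $T\le(4\kappa^{-3}\ln N)^N$ in which:*

i. $\rho\le(1+\gamma)\,\kappa^2/(8\ln N)$;

ii. *for every $a\in\mathbb R^S$, every strategy that guarantees $\Phi_a$ has regret at least $(1-\gamma)\kappa$. In particular $\delta(a)\ge(1-\gamma)\kappa$.*

For fixed $\kappa$, both $\ln k$ and $\ln\ln T$ are at most $(1+o(1))\ln N$. Hence the constant 8 cannot be lowered for either term of the minimum in (3.3).

Fix a small $\kappa$, and consider games with $\rho\le\varepsilon$ in which every reference point forces regret at least $\kappa/2$. The two theorems show that the least number of actions in such a game is $\exp\exp(\Theta(1/\varepsilon))$ as $\varepsilon\to0$.

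The number $\delta(a)$ also measures how well payoffs can be estimated. Consider the following coordinatewise inequalities, in the unknowns $y_t\in\Delta(T)$ and $w_t\in\mathbb R^{T\times B}$:
$$Gy_t\ \le\ a+Qw_t\ \le\ G_t+r\qquad\text{for every }t\in T.\tag{3.4}$$
Occasional experimentation gives unbiased estimates of the surrogate payoffs $Qw_t$. Suppose that player II runs any procedure on these surrogates, and plays $y_t$ when it recommends $t$. Summing (3.4) over periods shows that his regret exceeds the surrogate regret by at most $r$. With $r=0$ this is the method of [14] and [2]. Put $\|w\|=\sum_t\max_b|w(t,b)|$.

**Theorem 3.4 (Fixed estimators)**

i. *The system (3.4) has a solution if and only if $r\ge\delta(a)$.*

ii. *Let $\varepsilon>0$. Suppose that, for one horizon $n$, some strategy satisfies $E g_n\le\phi(x)+\varepsilon$ against every opponent who plays a fixed $x$ independently in each period. Let $L=L(2+\ln T)$. Then (3.4) has a solution with $a=Gy_0$ for some $y_0$, with $r=\sqrt{8\varepsilon L}$, and with $\|w_t\|\le1+n\sqrt{L/(2\varepsilon)}$.*

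By part i, $\delta^*=\min_a\delta(a)$ is the value of a linear program of size polynomial in that of the game. This program locates the optimal regret: $(\delta^*)^2/(8L(d))\le\rho\le\delta^*$. Algorithms that recompute their estimators in every period, as in [10], are not subject to (3.4).

### 3.1 Examples

Let there be a single signal, and let
$$G=\begin{pmatrix}1&1-\varepsilon\\0&1-\varepsilon\end{pmatrix}.$$
Then $\Phi_0$ is the constant $1-\varepsilon$. To guarantee it, player II must use the second column almost always, and his regret is $1-\varepsilon$. With the first column as reference point, $\delta(a)=\varepsilon$. So the choice of $a$ can matter as much as the range of payoffs allows.

The second example is informal, and explains the iterated logarithm. Player I chooses an ordered pair $(i,j)$ from $N$ names. Player II sees the two names without their order, and forecasts $i$ under logarithmic loss. Forecasting with the average of the two marginals costs at most $\ln2$ more than the best forecast.

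Now compare "$i=l$ and $j$ uniform" with "$j=l$ and $i$ uniform". They give the same signals, but the best losses are $0$ and $\ln N$. Averaged over $l$ the two distributions coincide, so no linear correction reduces all these gaps. After division by $\ln N$, the regret is of order $1/\ln N$ and every $\delta(a)$ is of order one. A fine enough set of forecasts has size roughly exponential in $N$, so $\ln N$ is about $\ln\ln T$. Section 6 makes a variant of this game precise.

Entropy has long served as an example of a nearly affine function that is far from affine. See Ribe [15], and Hyers and Ulam [5] for the origin of such stability questions.

## 4 Preliminaries

### 4.1 Stationary opponents

**Lemma 4.1** *For every strategy $\tau$ and fiber $F$ there is $y\in\Delta(T)$ such that $xGy\le\psi(x)$, for all $x\in F$ and all upper semicontinuous $\psi$ guaranteed by $\tau$.*

*Proof.* Let player I play $x\in F$ independently in each period. The law of the history of player II is the same for all $x\in F$, and so is the expected frequency $y_n$ of his actions. We have $Eg_n=xGy_n$. Since $f_n\to x$, we also have $\limsup g_n\le\psi(x)$ almost surely. By Fatou's lemma any limit point of $(y_n)$ will do. ∎

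We use the sufficiency part of Theorem 1.8 of Perchet [13]. Let payoffs be vectors and let $\mathcal C$ be closed and convex. Suppose that for each fiber $F$ there is a $y$ such that the expected payoff of $(x,y)$ lies in $\mathcal C$ for all $x\in F$. Then for every $\varepsilon>0$ there are an $n$ and a strategy of player II such that, against every opponent, the expected distance from the average payoff at $n$ to $\mathcal C$ is at most $\varepsilon$. The following formula is a direct consequence.

**Lemma 4.2** $\displaystyle \rho=\sup_F\ \min_y\ \max_{x\in F}\ [xGy-\phi(x)]$.

*Proof.* Call the right side $r$. Lemma 4.1 gives $\rho\ge r$. Conversely, apply Perchet's theorem to the vector payoff $(G(s,t)-G(s,t'))_{t'\in T}$ and to $\mathcal C=(-\infty,r]^T$. Restart the resulting strategy every $n$ periods. By convexity of the distance and the strong law for bounded martingale differences, its regret is at most $r+\varepsilon$. ∎

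### 4.2 The function $\phi$ on the orthant

Extend $\phi$ to $\mathbb R^S_+$ by $\phi(z)=\min_t zG_t$, and write $|z|=\sum_s z^s$. Let $y(z)$ be uniform on the best replies to $z$, and put $v(z)=Gy(z)\in[0,1]^S$. This vector is a supergradient of $\phi$ at $z$. When $z\pm h\ge0$ define
$$J(z,h)=\phi(z)-\tfrac12\phi(z+h)-\tfrac12\phi(z-h)\ \ge0 .$$
If $|z|=1$ and $h\in K$, Lemma 4.2 gives one $y$ with $(z\pm h)Gy\le\phi(z\pm h)+\rho$. Averaging, and then using homogeneity,
$$J(z,h)\le\rho\,|z|\qquad\text{for }h\in K,\ z\pm h\ge0.\tag{4.5}$$
This is all that the upper bound will use about $\rho$.

### 4.3 Poisson sums

Let $\Pi$ be a Poisson process with finite intensity measure $\lambda$. Mecke's formula ([8], chapter 4) states that for bounded measurable $f$,
$$E\sum_{p\in\Pi}f(p,\Pi-p)=\int Ef(p,\Pi)\,\lambda(dp),\tag{4.6}$$
where $\Pi-p$ is $\Pi$ with one copy of $p$ removed.

## 5 Proof of the main result

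Theorem 3.2 follows by the minimax theorem from the next inequality. The seminorm in it is needed only for Theorem 3.4.

**Proposition 5.1** *Let $\mathcal H$ be a linear space of vectors whose coordinates sum to zero, $\|\cdot\|_*$ a seminorm on it, and $\varepsilon\ge0$. Assume*
$$J(z,h)\le\varepsilon|z|+\|h\|_*\qquad\text{for }h\in\mathcal H,\ z\pm h\ge0.\tag{5.7}$$
*Let $(X,X')$ be a random pair of points of $\Delta(S)$, taking finitely many values, with $X'-X\in\mathcal H$. Let $d\ge2$, and suppose either that $d\ge\ln 2T$ or that the pair takes at most $d$ values. Put $\eta=\varepsilon+\frac12E\|X'-X\|_*$. Then*
$$\min_y\ E\big[\phi(X')-\phi(X)-(X'-X)Gy\big]\le\sqrt{8\eta L(d)}.\tag{5.8}$$

**Outline of the proof**

We add a point of the segment $[X,X']$, with weight $c$, to an independent random vector $W$, and follow the best reply as $c$ varies. For large $c$ the best reply is adapted to the pair. For small $c$ it ignores the pair, and can serve as the reference action. The steps are these:

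i. in section 5.1 we bound the change in the slope of $\phi$ along $X'-X$ by a Cauchy–Schwarz inequality;

ii. in section 5.2 we build $W$ from copies of the pair with weights of all sizes, so that a single use of (5.7) controls all values of $c$;

iii. in section 5.3 we see that only weights between about $1/d$ and $1$ matter. The logarithmic length of this range is $\ln d$.

### 5.1 The functions $\beta$ and $\mu$

Put $M=(X+X')/2$ and $H=(X'-X)/2$. Let $\xi$ be independent of the pair, with density $1-|\xi|$ on $[-1,1]$, and let $Y=M+\xi H\in\Delta(S)$. Let $W\in\mathbb R_+^S$ be independent of $(M,H,\xi)$, with $\omega=E|W|<\infty$. For $c\ge0$ define
$$\beta(c)=E[H\,v(W+cY)],\qquad \mu(c)=E[Y\,v(W+cY)],\qquad j(c)=EJ(W+cM,cH).$$
Note that $0\le\mu\le1$.

**Lemma 5.2** *The function $\mu$ is nonincreasing on $[0,\infty)$, and for $0<c_1<c_2$,*
$$\big(\beta(c_2)-\beta(c_1)\big)^2\le2\big(\mu(c_1)-\mu(c_2)\big)\int_{c_1}^{c_2}\frac{j(c)}{c^2}\,dc .$$

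*Proof.* First replace $\phi$ by the smooth concave function $\phi_\lambda(z)=-\lambda^{-1}\ln\sum_te^{-\lambda zG_t}$, and $v$ by its gradient. The matrix $A=-\nabla^2\phi_\lambda(W+cY)$ is bounded and positive semidefinite. We have
$$\beta'(c)=-E[HAY],\qquad\mu'(c)=-E[YAY],\qquad 2j(c)=c^2E[HAH].$$
The last identity is Taylor's formula for a second difference, whose kernel is the density of $\xi$. So $\mu'\le0$, and the Cauchy–Schwarz inequality for the form $\int_{c_1}^{c_2}E[\,\cdot A\,\cdot\,]\,dc$ gives the claim.

As $\lambda\to\infty$, $\phi_\lambda\to\phi$ uniformly, and $\nabla\phi_\lambda\to v$ pointwise and boundedly. Both assertions pass to the limit. ∎

**Lemma 5.3** *For $c>0$,*
$$E\phi(Y)\le\mu(c)\le E\phi(Y)+\frac\omega c,\qquad \beta(c)\ge\frac12E[\phi(X')-\phi(X)]-\eta-\frac\omega c.$$

*Proof.* The first statement follows from
$$c\phi(Y)\le cY\,v(W+cY)\le\phi(W+cY)\le|W|+c\phi(Y).$$

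For the second, fix $W,M,H$, and put $\psi(\xi)=\phi(M+\xi H)$ and $\psi_c(\xi)=\phi(W/c+M+\xi H)$. Then $\psi\le\psi_c\le\psi+|W|/c$, and $\psi_c'(\xi)=H\,v(W+cY)$ for almost every $\xi$. Integration by parts gives
$$\int_{-1}^1(1-|\xi|)\psi_c'(\xi)\,d\xi=\int_0^1[\psi_c(\xi)-\psi_c(-\xi)]\,d\xi\ge\int_0^1[\psi(\xi)-\psi(-\xi)]\,d\xi-\frac{|W|}c .$$
By concavity, $\psi(\xi)-\psi(-\xi)\ge2(\psi(\xi)-\psi(0))\ge2\xi(\psi(1)-\psi(0))$ on $[0,1]$. So the last integral is at least
$$\psi(1)-\psi(0)=\tfrac12[\phi(X')-\phi(X)]-J(M,H).$$
Finally $EJ(M,H)\le\eta$ by (5.7). ∎

### 5.2 The perturbation $W$

Put $\ell=1+\ln d$, $c_+=\ell^2$ and $c_-=1/(d\ell^2)$. Fix an integer $m\ge1$ and consider the adjacent intervals
$$I_0=[c_-,c_+],\qquad I_i=[c_+e^{i-1},c_+e^{i}],\qquad I_{-i}=[c_-e^{-i},c_-e^{1-i}]\qquad(1\le i\le m).$$
Let $\theta_i=e^{-|i|/8}$. Let $\nu$ be the measure with density $\theta_i/c^2$ on $I_i$, for $|i|\le m$.

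The vector $W$ is made of two independent ingredients.

The first is a sum $Z=Z_0+\dots+Z_m$ of independent terms. To form $Z_i$, take a Poisson number, with mean $n_i=d\ell^2e^{i/2}$, of independent copies of $(Y,H)$. Add up the copies of $Y$ and multiply by $c_-e^{-i}$. The purpose of $Z$ is to make best replies stable. This use of a perturbation goes back to Hannan [4], and a Poisson number of samples is used for it in [3].

The second is a Poisson process of points $p=(c_p,M_p,H_p,\sigma_p,\alpha_p)$. The weights $c_p$ have intensity $\nu$. Independently, $(M_p,H_p)$ is a copy of $(M,H)$, $\sigma_p$ is a fair sign, and $\alpha_p$ is uniform on $[0,1]$. For $\alpha\in[0,1]$ let
$$W_\alpha=Z+\sum_pc_p\big(M_p+1_{\{\alpha_p\le\alpha\}}\,\sigma_pH_p\big).$$
These vectors are nonnegative and have the same total mass. Its expectation is
$$\omega=\int c\,\nu(dc)+\sum_{i=0}^me^{-i/2}\ \le\ \ln d+4\ln\ell+18\ \le\ 18\,\ell.\tag{5.9}$$

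**Lemma 5.4** *There is $\alpha\in[0,1]$ such that, for $W=W_\alpha$, we have $\int j\,d\nu\le\eta\omega$.*

*Proof.* Reversing all the signs preserves the law of the process. Hence, by (5.7),
$$E[\phi(W_0)-\phi(W_1)]=EJ\Big(W_0,\sum_p\sigma_pc_pH_p\Big)\le\varepsilon\omega+E\|H\|_*\int c\,\nu(dc)\le\eta\omega .$$
Now write $\phi(W_0)-\phi(W_1)$ as the sum of the decrements of $\phi(W_\alpha)$ at the times $\alpha_p$. By (4.6) its expectation equals
$$\int_0^1\!\!\int E\big[\phi(W_\alpha+cM)-\phi(W_\alpha+cM+\sigma cH)\big]\,\nu(dc)\,d\alpha,$$
where $(M,H)$ and the fair sign $\sigma$ are independent of each other and of $W_\alpha$. The integrand is $EJ(W_\alpha+cM,cH)$. For some $\alpha$ the inner integral is at most its average. ∎

From now on $W$ is this $W_\alpha$.

**Lemma 5.5** *For $0\le i\le m$ and $c=c_-e^{-i}$, both $|\mu(c)-\mu(0)|$ and $|\beta(c)-\beta(0)|$ are at most $3e^{-i/4}/\ell$.*

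*Proof.* Let $V$ stand for $Y$ or for $H$. We first claim that $n$ independent copies satisfy
$$E\Big\|\sum_{q=1}^n(V_q-EV)G\Big\|_\infty\le\sqrt{2dn}.\tag{5.10}$$
Each coordinate of $VG$ lies in an interval of length one, so Hoeffding's maximal inequality gives the bound $\sqrt{n\ln(2T)/2}$. This settles the case $d\ge\ln2T$. In the other case $V=\sum_l\lambda_lx_l$, with at most $2d$ fixed points $x_l\in\Delta(S)$ and random coefficients such that $\sum_l|\lambda_l|\le1$. The left side of (5.10) is then at most $\sum_l\sqrt{nE\lambda_l^2}\le\sqrt{2dn}$.

Now let $V_1,\dots,V_P$ be the copies attached to $Z_i$, where $P$ is Poisson with mean $n_i$. By (4.6),
$$E[V\,v(W+cY)]-E[V\,v(W)]=E\Big[\Big(\frac1{n_i}\sum_{q=1}^PV_q-EV\Big)G\,y(W)\Big].$$
Condition on $P$ and use (5.10). The right side is at most, in absolute value,
$$\frac{E\sqrt{2dP}+E|P-n_i|}{n_i}\le\frac{\sqrt{2d}+1}{\sqrt{n_i}}\le3\sqrt{\frac d{n_i}}=\frac{3e^{-i/4}}\ell .\qquad∎$$

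### 5.3 Final step

*Proof of Proposition 5.1.* Let $D_i$ be the decrease of $\mu$ over $I_i$. By monotonicity and Lemmas 5.3 and 5.5,
$$D_0\le1,\qquad D_i\le\omega e^{1-i}/\ell^2,\qquad D_{-i}\le3e^{-(i-1)/4}/\ell\qquad(1\le i\le m).$$
With (5.9) this gives $\sum_iD_i/\theta_i\le1+C_1/\ell$, for an absolute constant $C_1$. Taking $C=19+18C_1$, we obtain
$$\omega\sum_iD_i/\theta_i\le L(d)-1.$$

Apply Lemma 5.2 on each interval, then the Cauchy–Schwarz inequality, then Lemma 5.4:
$$\beta(c_+e^m)-\beta(c_-e^{-m})\le\Big(2\sum_i\frac{D_i}{\theta_i}\Big)^{1/2}\Big(\int j\,d\nu\Big)^{1/2}\le\sqrt{2\eta(L(d)-1)} .$$
Lemma 5.3 bounds the first term from below. Lemma 5.5 and independence bound the second from above:
$$\beta(c_-e^{-m})\le\beta(0)+3e^{-m/4}\le\max_y\,(EH)Gy+3e^{-m/4}.$$
Multiply by 2 and let $m\to\infty$. The left side of (5.8) is at most
$$\sqrt{8\eta(L(d)-1)}+2\eta .$$
If $8\eta L(d)\le1$, squaring shows that this is at most $\sqrt{8\eta L(d)}$. Otherwise (5.8) is trivial, because its left side never exceeds 1. ∎

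*Proof of Theorem 3.2.* Let $\mathcal D\subset K\times\mathbb R$ be the convex hull of the compact set
$$\{(x'-x,\ \phi(x')-\phi(x)):x\sim x'\}.$$
By (3.2) and the minimax theorem,
$$\min_y\delta(Gy)=\max_{(h,u)\in\mathcal D}\ \min_y\ (u-hGy).$$
By Carathéodory's theorem, the maximizing point is the expectation of $(X'-X,\phi(X')-\phi(X))$ for a random pair $X\sim X'$ with at most $k+2$ values. By (4.5), Proposition 5.1 applies with $\mathcal H=K$, the zero seminorm, $\varepsilon=\rho$ and $d=2+\min\{k,\ln T\}$. ∎

## 6 The bound is sharp

We now prove Theorem 3.3. In this section $o(1)$ refers to $N\to\infty$ and $\kappa\to0$, at arbitrary relative speeds.

### 6.1 The game

Put $\Lambda=\ln N$, $p=2\Lambda/N$ and $\zeta=\kappa^3$. Player I chooses a pair $ij\in\{1,\dots,N\}^2$. A third name $l$ is drawn uniformly, and the signal is one of $(i,j,l)$, $(j,l,i)$, $(l,i,j)$, with equal probabilities.

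So $h\in K$ if and only if $h_{ij}+h_{jl}+h_{li}=0$ for all $i,j,l$. These equations give in turn $h_{ii}=0$, $h_{ij}=-h_{ji}$ and $h_{ij}=h_{i1}-h_{j1}$. Therefore
$$K=\{(\pi_i-\pi_j)_{ij}:\pi\in\mathbb R^N\},\qquad k=N-1.\tag{6.11}$$

It is convenient to describe the payoffs as gains. For $u\in[0,\Lambda]^N$ let
$$\chi(u)=p\sum_l(e^{u_l}-1),\qquad U(ij,u)=\min\{u_i+u_j,\Lambda\}+\kappa u_i-\chi(u).$$
Let $\mathcal U$ be the set of those $u$ whose coordinates are multiples of $\zeta$ and which satisfy $\chi(u)\le3$. Player II chooses $u\in\mathcal U$ and a side bet $q\in\{0,1,\dots,N\}$. The bet adds to his gain
$$\zeta\,1_{\{j=q\}}-2\kappa\Lambda\,1_{\{i=q\ne j\}},$$
so $q=0$ means no bet. The number of actions is at most $(N+1)(1+\Lambda/\zeta)^N\le(4\Lambda/\zeta)^N$.

The total gain lies in an interval of length
$$R=(1+3\kappa)\Lambda+3+\zeta=(1+o(1))\Lambda .$$
We let $G$ be the upper end of this interval minus the total gain, divided by $R$.

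### 6.2 The optimal regret is small

Fix a fiber $F$. By Lemma 4.2, part i will follow if we find an action whose gain is within $(1+o(1))\kappa^2/8$ of the best at every $x\in F$.

By (6.11), the numbers $m_{ij}=x_{ij}+x_{ji}$ are constant on $F$. Put $D_i=\sum_jm_{ij}$, so that $\sum_iD_i=2$. Let $A=\{j:D_j\le\Lambda/N\}$, and let $I$ be its complement. Then $|I|\le2N/\Lambda$. For $i\in I$ put $m_i=\sum_{j\in A}m_{ij}$. Then $\sum_{i\in I}m_i\le1$.

Write $x_i=\sum_jx_{ij}\le D_i$. For $x\in F$ the expected gain from $u$ is
$$U(x,u)=\Psi(u)+\kappa\sum_ix_iu_i-\chi(u),\qquad\Psi(u)=\frac12\sum_{i,j}m_{ij}\min\{u_i+u_j,\Lambda\}.$$
The function $\Psi$ is concave and nondecreasing, and does not depend on $x\in F$. The first two terms together increase in $u_i$ at rate at most $(1+\kappa)D_i$, while $\chi$ increases at rate $pe^{u_i}\ge2\Lambda/N$. So the maximum of $U(x,\cdot)$ on the cube is attained on the face
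$$\mathcal P=\{u\in[0,\Lambda]^N:u_j=0\text{ for }j\in A\}.$$
On this face $\Psi$ increases in $u_i$ at rate at least $m_i$, for $i\in I$.

Let $[\bar x_i-\lambda_i,\bar x_i+\lambda_i]$ be the range of $x_i$ on $F$. For $x,x'\in F$ write $x_{ij}-x'_{ij}=\pi_i-\pi_j$, with $\sum_{j\in A}\pi_j=0$. Since $|\pi_i-\pi_j|\le m_{ij}$, summing over $j\in A$ gives $|\pi_i|\le m_i/|A|$ for $i\in I$. Also $x_i-x_i'=N\pi_i-\sum_{j\in I}\pi_j$. Hence
$$2\lambda_i\le\frac{Nm_i+1}{|A|}\qquad(i\in I).\tag{6.12}$$

Let $u^*$ maximize $\Psi(u)+\kappa\sum_i\bar x_iu_i-\chi(u)$ on $\mathcal P$, and put $p_i=pe^{u_i^*}$. If $u_i^*>0$, optimality gives $p_i\le(1+\kappa)D_i$. Therefore $\chi(u^*)\le2(1+\kappa)\le3$.

For $i\in I$ we also have $p_i\ge m_i$. This follows from optimality if $u_i^*<\Lambda$, and from $p_i=2\Lambda$ otherwise. Since moreover $p_i\ge p$, (6.12) yields
$$\max_{i\in I}\frac{\lambda_i}{p_i}\le\frac{N+1/p}{2|A|}=\frac12+o(1),\qquad\sum_{i\in I}\lambda_i\le\frac{N+|I|}{2|A|}=\frac12+o(1).\tag{6.13}$$

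Take $u=u^*+\Delta\in\mathcal P$. By concavity and the first order condition at $u^*$,
$$\Psi(u)-\Psi(u^*)+\kappa\sum_i\bar x_i\Delta_i\le\sum_ip_i\Delta_i .$$
Thus for every $x\in F$,
$$U(x,u)-U(x,u^*)\le\sum_{i\in I}\big[\kappa\lambda_i|\Delta_i|-p_i(e^{\Delta_i}-1-\Delta_i)\big].$$
For $0\le z<1$,
$$\sup_{\Delta\in\mathbb R}\big[z|\Delta|-(e^\Delta-1-\Delta)\big]=z+(1-z)\ln(1-z)\le\frac{z^2}{2(1-z)} .$$
Use this with $z=\kappa\lambda_i/p_i$. By (6.13),
$$U(x,u)-U(x,u^*)\le(1+o(1))\frac{\kappa^2}2\sum_{i\in I}\frac{\lambda_i^2}{p_i}\le(1+o(1))\frac{\kappa^2}8 .$$

Rounding $u^*$ down to multiples of $\zeta$ gives an element of $\mathcal U$ and loses at most $3\zeta$. Declining to bet loses at most $\zeta$. Since $\zeta=\kappa^3$ and all estimates are uniform in $F$, part i is proved.

### 6.3 Every reference point fails

Let $x^{(l)}$ be uniform on the pairs with first name $l$, and $x'^{(l)}$ uniform on those with second name $l$. The two families have the same sum over $l$. Given $a$, we may therefore choose $l$ so that $x=x^{(l)}$ and $x'=x'^{(l)}$ satisfy
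$$xa\ge x'a.\tag{6.14}$$

By (6.11), $x\sim x'$. Any point of their fiber vanishes on the pairs that avoid $l$, so the corresponding $\pi$ is constant off $l$. Hence the fiber is exactly the segment $[x,x']$.

For $u\in\mathcal U$, the mean $\bar u$ of the coordinates satisfies $\bar u\le\chi(u)/(Np)\le1$, and
$$U(x,u)-U(x',u)=\kappa(u_l-\bar u).\tag{6.15}$$
Let $u'$ maximize $U(x',\cdot)$ on $\mathcal U$. Compare it with the vector whose only nonzero coordinate is the $l$-th, equal to $\ln(1/p)$ rounded down to a multiple of $\zeta$. This gives
$$\Lambda-\ln(2\Lambda)-2\le U(x',u')\le u'_l+2,$$
so $u'_l=(1-o(1))\Lambda$. No bet gains more than $\zeta$. Hence by (6.15),
$$\phi(x')-\phi(x)\ge\frac{\kappa(u_l'-1)-\zeta}R=(1-o(1))\kappa.\tag{6.16}$$

Now let $\tau$ guarantee $\Phi_a$, and let $y$ be given by Lemma 4.1 for this fiber. By (3.1), $y$ minimizes
$$\max\{xGy-xa,\ x'Gy-x'a\}.$$
We claim that $xGy\ge x'Gy$. If not, then by (6.14) the second term of the maximum is strictly the larger. So $y$ is a local, hence a global, minimizer of $x'Gy$. Against $x'$ the bet $q=l$ gains $\zeta$ and every other bet gains at most zero. Thus $y$ chooses $q=l$ with probability one. But by (6.15), for any action with $q=l$, the gain against $x$ minus the gain against $x'$ is at most
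$$\kappa\Lambda-2\kappa\Lambda(1-1/N)\le0 .$$
This contradicts $xGy<x'Gy$, and proves the claim.

By Lemma 4.1 again, the regret of $\tau$ is at least
$$xGy-\phi(x)\ge x'Gy-\phi(x)\ge\phi(x')-\phi(x).$$
With (6.16) this proves part ii, and Theorem 3.3. ∎

## 7 Fixed estimators

*Proof of Theorem 3.4, part i.* Suppose that (3.4) holds. Let $x\sim x'$, and let $t$ be a best reply to $x$. Then
$$\phi(x')-x'a\le x'Qw_t=xQw_t\le\phi(x)-xa+r,$$
so $\delta(a)\le r$.

Conversely, let $\delta(a)\le r$ and fix $t$. Then
$$\max_{x,x'\in\Delta(S)}\ \inf_{y,w}\ \big[x'(Gy-a-Qw)-x(G_t-a-Qw)\big]\le r,\tag{7.17}$$
because the infimum is $-\infty$ unless $x\sim x'$, and $xG_t\ge\phi(x)$. By linear programming duality there are $y_t$ and $w$ with
$$\max_s\,(Gy_t-a-Qw)^s\le r+\min_s\,(G_t-a-Qw)^s .$$
Add the number on the left to $w(1,b)$ for every $b$. This adds the same number to every coordinate of $Qw$, and the resulting $w_t$ satisfies (3.4).

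*Part ii.* Let $\mathcal H$ be the space of all vectors with zero sum, and put
$$\|h\|_*=\frac n2\max_t\sum_b|(hQ)(t,b)| .$$
Take $x=z-h$ and $x'=z+h$ in $\Delta(S)$. Couple the signals period by period. The laws of the $n$-period histories of player II against these two stationary opponents then differ by at most $2\|h\|_*$ in total variation. If $y$ is the expected frequency of his actions against $x$, it follows that
$$xGy\le\phi(x)+\varepsilon,\qquad x'Gy\le\phi(x')+\varepsilon+2\|h\|_* .$$
Averaging and homogeneity give (5.7).

In Proposition 5.1, with $d=2+\ln T$, concavity of the square root gives
$$\sqrt{8\eta L}\le r+\frac r{4\varepsilon}E\|X'-X\|_* .$$
Put $\lambda=rn/(8\varepsilon)$, so that $\frac r{4\varepsilon}\|h\|_*=\max_{\|w\|\le\lambda}hQw$. Apply the minimax theorem as in section 5.3, now to all pairs $(x,x')$ and with this penalty subtracted. We obtain $a=Gy_0$ such that, for all $x,x'$,
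$$\phi(x')-\phi(x)-(x'-x)a\le r+\max_{\|w\|\le\lambda}(x'-x)Qw .$$
Hence (7.17) holds with $w$ restricted to $\|w\|\le\lambda$, and we conclude as in part i. The number added to $w$ is at most $1+\lambda$ in absolute value. So $\|w_t\|\le1+2\lambda=1+n\sqrt{L/(2\varepsilon)}$. ∎

## 8 Conclusion

Rustichini's theorem implies that if the signals nearly reveal the payoff of the best reply, then the player can nearly earn it. We have proved a converse. If he can earn it up to $\rho$, then the distribution of the signals reveals it, relative to the payoff of one fixed mixed action, with error at most $\delta(Gy_0)/2\le(1+o(1))\sqrt{2\rho\ln\ln T}$. In general it reveals no more.

This bears on the proposal in [16] to measure the value of a signaling structure by its benchmark. With an arbitrary reference point, that measure can overstate the cost of poor information by almost the whole range of payoffs. With the best one, which a linear program finds, the overstatement is limited by (3.3).

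One regime is left open. Theorem 3.3 shows that the square root is needed as $\rho\to0$ with $k$ fixed and large, but the number of actions in those games grows as $\rho$ decreases. We have not determined the best bound when $T$ is fixed and $\rho\to0$.
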